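# Maximum Likelihood in Nearly Linear Time through Optimistic No-Regret Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the time needed to fit mixture weights by maximum likelihood and to compute the capacity of a channel. The input is a nonnegative $n\times d$ matrix with $N$ nonzero entries, and nothing is assumed about its conditioning. The EM and Blahut–Arimoto iterations reach accuracy $\epsilon$ in time $O(N\log d/\epsilon)$. We solve both problems, and also nonnegative least squares with nonnegative data, in time
$$\tilde O\Big(N+\sqrt{N(n+d)/\epsilon}\Big).$$
On dense data the second term is smaller, by a factor $\sqrt{\min(n,d)}$, than the cost of the $\epsilon^{-1/2}$ passes that Nesterov's rate would call for. In particular, with $n$ samples and $d\ge n$ candidate components, the total log-likelihood can be maximized to within one nat in time $\tilde O(nd)$, which is optimal up to logarithms. The algorithm plays the Fenchel game of Wang and Abernethy with optimistic learners. The negative terms in their regret pay for sampling the matrix and for learning a geometry in which the game is well conditioned.

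## 1 Introduction

Several classical algorithms in statistics and information theory repeatedly reweight the columns of a nonnegative matrix. Let $A\in\mathbb R_+^{n\times d}$ have $N$ nonzero entries and no zero row or column, let $d\ge2$, and let $\Delta_d$ be the simplex. If $A_{ij}$ is the likelihood of sample $i$ under component $j$, and $\pi>0$ is a probability vector of sample weights, the maximum-likelihood mixture solves
$$\max_{x\in\Delta_d}\ \sum_i\pi_i\log (Ax)_i .\tag{M}$$
The same program describes log-optimal portfolios and Poisson inverse problems. If the columns of $A$ are the output distributions of a channel, its capacity is
$$\max_{x\in\Delta_d}\ I(x),\qquad I(x):=\sum_{i,j}x_jA_{ij}\log\frac{A_{ij}}{(Ax)_i}.\tag{C}$$
EM [9] for (M) and Blahut–Arimoto [4, 5] for (C) have error $O(\log d/T)$ after $T$ passes over any matrix [4, 23].

This guarantee is uniform in the data, but it is slow. In nonparametric maximum likelihood one often takes $d=n$, with one candidate component per sample, and a natural target is $\epsilon=1/n$. The bound for EM is then $\tilde O(n^3)$ on an input of size $n^2$. Even a method making $\epsilon^{-1/2}$ passes would need time $n^{2.5}$. The standard remedies are acceleration and variance reduction, but their guarantees depend on smoothness constants, which are unbounded here. We ask whether both speedups can be obtained on every instance.

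Our starting point is the work of Wang and Abernethy [22]. They write a smooth loss through its conjugate and let two online learners play the resulting *Fenchel game*. With optimism, the regret of one player is bounded by the squared movement of the other. That movement appears with a negative sign in the other player's regret, so the terms cancel. We use this cancellation to pay for two further costs, and obtain the following.

**Theorem 1.** *There is a randomized algorithm that, with probability at least $1-\delta$ and in time*
$$\Big(N+\sqrt{N(n+d)/\epsilon}\Big)\cdot\operatorname{polylog}\frac{N}{\epsilon\delta},$$

*(a) solves (M) to additive error $\epsilon$;*

*(b) solves (C) to additive error $\epsilon$;*

*(c) for any $\zeta\in\mathbb R^n$, minimizes $f(x)=\frac12\|Ax\|_2^2-\langle\zeta,Ax\rangle$ over $x\ge0$ to error $\epsilon|\min f|$.*

Our contributions are as follows.

1. We let the $x$-player keep an *envelope* of its past actions. The envelope defines norms in which one sampled entry per row and per column estimates the payoff with constant variance.
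2. We show that the negative regret terms pay for the growth of the envelope. This removes the dependence on the size of the entries of $A$.
3. We reduce the three problems to this game. The time is nearly linear whenever $\epsilon\ge(n+d)/N$.
4. For $d\ge n$, this determines the complexity of maximizing a mixture likelihood to within one nat as $\tilde\Theta(nd)$.

We do not claim that Theorem 1 is optimal for smaller $\epsilon$, and we have not optimized constants or logarithms.

**Related works:** To our knowledge, the best published data-independent bounds for full-gradient methods on (M) and (C) are $\tilde O(N/\epsilon)$ [4, 23]. A stochastic method for (M) takes time $\tilde O(d^2/\epsilon^2)$ [21]. Interior-point methods [16] depend logarithmically on $1/\epsilon$, but solve dense linear systems. Accelerated Bregman methods often do well in experiments, with bounds that depend on the trajectory [14]. Relative smoothness alone does not permit acceleration [13], even for the entropy [1].

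Nonnegativity has been used to accelerate packing and covering programs [3, 11]. Problem (c) was solved in time $\tilde O(N/\sqrt\epsilon)$ in [12], and we improve that bound.

We borrow several tools. Variance reduction for bilinear games is due to [18, 6], and entrywise sampling was developed in [7]. Those bounds depend on norms of the matrix. Our anchored step is that of Alacaoglu and Malitsky [2], a form of optimistic mirror descent [20, 17]. Cohen, Sidford and Tian [8] obtained acceleration from extragradient steps in the Fenchel game. For a fixed envelope, our norms come from the diagonal majorization of De Pierro [10] and Lee and Seung [15]; see also [19]. The new ingredients are the rule for changing the envelope during play and its analysis.

## 2 Preliminaries

**Cost model.** We count operations on real numbers. Square roots, exponentials, logarithms, rounding and uniform random numbers have unit cost. For (C) only, so does the Lambert function, which solves equation (3) below.

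**A smooth problem on a box.** Section 4 reduces each problem to a few instances of
$$\min_{x\in\mathcal X}\ F(x):=\langle b,x\rangle+\sum_ip_i\,\varphi_i\big((Bx)_i\big),\qquad \mathcal X:=\{x:0\le x\le2^\Lambda x_0\}.\tag{1}$$
Here $B\ge0$ has $N$ nonzero entries and no zero row or column, $p$ and $x_0$ are positive vectors, $b$ is arbitrary, and $\Lambda\ge1$ is an integer. Each $\varphi_i:\mathbb R\to\mathbb R$ is convex with a 1-Lipschitz derivative, and $\sup\varphi_i'-\inf\varphi_i'\le G$ for some $G\in(0,\infty]$. Let $F^*$ be the minimum in (1).

On $\mathbb R^n$ we use the inner product $\langle y,v\rangle_p=\sum_ip_iy_iv_i$, with norm $|\cdot|_p$. The adjoint of $B$ is then $(B^\dagger y)_j=\sum_ip_iB_{ij}y_i$. We apply $\varphi'$ coordinatewise. Smoothness and first-order optimality of a minimizer $x_F$ give
$$F(x)-F^*\ge\tfrac12\big|\varphi'(Bx)-\varphi'(Bx_F)\big|_p^2\qquad\text{for all }x\in\mathcal X.\tag{2}$$

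**The game and weighted regret.** The Fenchel game of (1) has payoff
$$g(x,y)=\langle b,x\rangle+\langle y,Bx\rangle_p-\sum_ip_i\varphi_i^*(y_i).$$
For plays $(x_t,y_t)$ with weights $\alpha_t$, put $\alpha_\Sigma=\sum_t\alpha_t$ and $\hat x=\sum_t\alpha_tx_t/\alpha_\Sigma$. The weighted regrets are
$$\mathrm{Reg}^x(x^\circ)=\sum_t\alpha_t\big(g(x_t,y_t)-g(x^\circ,y_t)\big),\qquad \mathrm{Reg}^y(y^\circ)=\sum_t\alpha_t\big(g(x_t,y^\circ)-g(x_t,y_t)\big).$$

**Lemma 1** (as in [22]). *For $y^\circ=\varphi'(B\hat x)$ and any $x^\circ\in\mathcal X$,*
$$\alpha_\Sigma\big(F(\hat x)-F(x^\circ)\big)\le\mathrm{Reg}^x(x^\circ)+\mathrm{Reg}^y(y^\circ).$$

*Proof.* The payoff is affine in $x$, $g(\hat x,y^\circ)=F(\hat x)$, and $g(x^\circ,y_t)\le F(x^\circ)$. ∎

For a pair $z=(x,y)$, superscripts denote its two parts. Write $Kz=(B^\dagger y,-Bx)$ and $h(z)=h^x(x)+h^y(y)$. Here $h^y(y)=\sum_ip_i\varphi_i^*(y_i)$, and $h^x(x)$ equals $\langle b,x\rangle$ on $\mathcal X$ and $+\infty$ elsewhere.

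**Envelopes and their norms.** Fix $\sigma>0$ and put $U=128G/\sigma$. Define the Huber function and a measure of size by
$$\theta(u)=\int_0^u\min(s,U)\,ds,\qquad\Theta(x)=\sum_ip_i\,\theta\big((Bx)_i\big).$$
An *envelope* is a positive vector $r\in\mathbb R^d$. It determines the *loads*
$$u=Br,\qquad \ell_i=\min(\hat u_i,U),\qquad\omega_i=\hat u_i/\ell_i,\qquad c=B^\dagger\ell,$$
where $\hat u_i$ and $\hat c_j$ denote $u_i$ and $c_j$ rounded up to integer powers of two. All loads are nondecreasing in $r$, and $\theta'(u_i)\le\ell_i\le2\theta'(u_i)$. The players use the norms
$$\|x\|^2=\sum_jM_jx_j^2,\quad M_j:=\frac{\sigma\hat c_j}{r_j},\qquad\qquad\|y\|^2=\frac1\sigma\sum_ip_i\omega_iy_i^2 ,$$
and $\|z\|^2=\|x\|^2+\|y\|^2$. The squared dual norms $\|v\|_*^2$ are $\sum_jv_j^2/M_j$ and $\sigma\sum_ip_iv_i^2/\omega_i$ respectively.

**Sampling.** Each row $i$ draws one column $j$ with probability $B_{ij}r_j/u_i$ and sets $(\hat Bx)_i=u_ix_j/r_j$. Each column $j$ draws one row $i$ with probability $p_iB_{ij}\ell_i/c_j$ and sets $(\hat B^\dagger y)_j=c_jy_i/\ell_i$. Let $\hat Kz=(\hat B^\dagger y,-\hat Bx)$.

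**Lemma 2.** *For every envelope and every $z=(x,y)$, we have $\mathbb E\hat Kz=Kz$, $\ \mathbb E\|\hat Bx\|_*^2\le\|x\|^2$ and $\ \mathbb E\|\hat B^\dagger y\|_*^2\le\|y\|^2$.*

*Proof.* Unbiasedness is immediate. Since $u_i\le\omega_i\ell_i$ and $c_j\le\hat c_j$,
$$\mathbb E\|\hat Bx\|_*^2=\sigma\sum_{i,j}\frac{p_iu_i}{\omega_i}B_{ij}\frac{x_j^2}{r_j}\le\sigma\sum_j\frac{c_jx_j^2}{r_j}\le\|x\|^2,$$
$$\mathbb E\|\hat B^\dagger y\|_*^2=\frac1\sigma\sum_{i,j}\frac{r_jc_j}{\hat c_j}\,p_iB_{ij}\frac{y_i^2}{\ell_i}\le\frac1\sigma\sum_i\frac{p_iu_i}{\ell_i}y_i^2\le\|y\|^2.\qquad∎$$

## 3 A Sampled Solution to the Fenchel Game via Optimism

By Lemma 2, every envelope gives a game with constant variance. The difficulty is that $\|x^\circ\|$ can be huge unless $r$ is already comparable to the unknown solution $x^\circ$. We therefore learn $r$ during play.

The players keep a state $a$ and an anchor $w$, both pairs. For an epoch length $m\ge2$, put
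$$q=\frac1m,\qquad\eta=\frac1{\sqrt{8m}},\qquad\bar a=(1-q)a+qw,$$
$$\mathrm{Prox}(k)=\arg\min_z\ \eta\big(\langle k,z\rangle+h(z)\big)+\tfrac12\|z-\bar a\|^2 .$$
These always use the current $a$, $w$ and $r$.

The minimization separates over coordinates. The coordinate $x_j$ is $\bar a^x_j-\eta(b_j+k^x_j)/M_j$, clipped to the box. With $v=-k^y$ and $\tau_i=\eta\sigma/\omega_i$, the coordinate $y_i$ equals $\varphi_i'(s)$ for the unique solution $s$ of
$$\varphi_i'(s)+\tau_is=\bar a_i^y+\tau_iv_i.\tag{3}$$

> **Algorithm 1: Optimistic dynamics with a growing envelope**
>
> Input: problem (1), $\sigma$, $m$, and a number of rounds $T$ divisible by $m$.
>
> Set $r\leftarrow x_0$ and $a\leftarrow(0,y_0)$, where $y_0=\varphi'(Bx_0)$.
>
> Run $T/m$ epochs. Each sets $w\leftarrow a$ and then plays $m$ rounds. If round $t$ is the $k$-th of its epoch, its weight is $\alpha_t=(1-q)^{m-k}$. A round has three steps.
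>
> 1. **Grow.** While the $x$-part of $\mathrm{Prox}(Kw)$ has a coordinate $x_j>r_j$, double $r_j$ and update the loads. Whenever this multiplies some $\hat c_{j'}$ by $\lambda$, divide $a^x_{j'}$ and $w^x_{j'}$ by $\lambda$.
> 2. **Play** $z_t=(x_t,y_t)=\mathrm{Prox}(Kw)$.
> 3. **Correct.** Draw $\hat K$, put $e_t=\hat K(z_t-w)$, and set $a\leftarrow\mathrm{Prox}(Kw+e_t)$.
>
> Output $\hat x$.

The vector $Kw$ is the optimistic guess of the payoff gradient, and $e_t$ estimates the error of that guess. The weights lie in $[1/4,1]$. Because $x_t\in\mathcal X$, each $r_j$ doubles at most $\Lambda$ times. Write $r_T$ for the final envelope.

For a player $\bullet\in\{x,y\}$, define its movement by
$$P_t^\bullet=(1-q)\|z_t^\bullet-a^\bullet\|^2+q\|z_t^\bullet-w^\bullet\|^2,\qquad\mathcal P^\bullet=\sum_t\alpha_tP_t^\bullet,$$
with $a$, $w$ and the norms taken at Step 2. Let $\mathbb E_t$ be expectation given everything before Step 3 of round $t$. Lemma 2 and $\eta^2=q/8$ give
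$$\eta^2\,\mathbb E_t\|e_t^y\|_*^2\le P_t^x/8,\qquad\eta^2\,\mathbb E_t\|e_t^x\|_*^2\le P_t^y/8.\tag{4}$$
The noise $\xi_t=Kw+e_t-Kz_t=e_t-\mathbb E_te_t$ has mean zero and satisfies the same bounds.

The next two lemmas are proved in Appendix A.

**Lemma 3.** *At all times $0\le a^x,w^x\le2r$, and $a_i^y$ and $w_i^y$ lie in the range of $\varphi_i'$.*

**Lemma 4.** *Fix a player and a comparator $z^\circ$ for it, and drop the superscript. Let $\Psi(z)$ equal $\frac12\|z-z^\circ\|^2$ up to a term independent of $z$. After $k$ rounds of an epoch, define*
$$V=\alpha\Psi(a)+(1-\alpha)\Psi(w),\qquad\alpha=(1-q)^{m-k}.$$
*Starting a new epoch does not change $V$. If $V_t^-$ and $V_t^+$ are its values after Step 1 and at the end of round $t$, then*
$$\eta\alpha_t\big(\langle Kz_t+\xi_t,z_t-z^\circ\rangle+h(z_t)-h(z^\circ)\big)\le V_t^--V_t^+-\frac{\alpha_t}2P_t+\frac{\alpha_t\eta^2}2\|e_t\|_*^2 .$$

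Without $\xi_t$, the left side sums to $\eta$ times that player's regret. The main task is thus to bound the effect of Step 1 on $V$.

### 3.1 The weighted regret of the y-player

**Lemma 5.** *Let $y^\circ=\varphi'(B\hat x)$. Then*
$$\eta\,\mathbb E\,\mathrm{Reg}^y(y^\circ)\le\mathbb E\Big[\frac{|y^\circ-y_0|_p^2}\sigma+2^{-13}\sigma\Theta(r_T)+\frac{\mathcal P^x}8-\frac{\mathcal P^y}2\Big].$$

*Proof.* Take $\Psi(y)=\frac12\|y-y^\circ\|^2$, so $V\ge0$. Step 1 leaves $a^y$ and $w^y$ unchanged and can only increase $\omega$. By Lemma 3, each coordinate of $a^y$ and $w^y$ is within $G$ of that of $y^\circ$. Hence the initial value of $V$, plus all its increases in Step 1, is at most
$$E:=\frac{|y^\circ-y_0|_p^2}{2\sigma}+\frac{G^2}{2\sigma}\sum_ip_i(\omega_i-1),$$
with the final $\omega$. If $G=\infty$, then $\omega\equiv1$ and the second term is absent. Otherwise, $\theta(u)\ge Uu-U^2/2$ gives
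$$\omega_i-1\le(2u_i/U-1)_+\le2\theta(u_i)/U^2.$$
So the second term of $E$ is at most $2^{-14}\sigma\Theta(r_T)$.

The comparator depends on the samples, so we split the noise as
$$-\eta\sum_t\alpha_t\langle\xi_t^y,y_t-y^\circ\rangle_p=-\eta\sum_t\alpha_t\langle\xi_t^y,y_t-y_0\rangle_p+\langle S_T,y^\circ-y_0\rangle_p,\qquad S_t:=\eta\sum_{s\le t}\alpha_s\xi^y_s.$$
The first sum on the right has mean zero. The last term is at most $\frac12\|S_T\|_*^2+E$, in the final norm.

The dual norm $\|\cdot\|_{*,t}$ of round $t$ is fixed before that round's sample, and it is nonincreasing in $t$. Therefore
$$\mathbb E_t\|S_t\|_{*,t}^2\le\|S_{t-1}\|_{*,t-1}^2+\alpha_tP_t^x/8,$$
and $\frac12\mathbb E\|S_T\|_*^2\le\mathbb E\mathcal P^x/16$. Now sum Lemma 4 over $t$. By (4), its last terms contribute another $\mathbb E\mathcal P^x/16$. ∎

### 3.2 The weighted regret of the x-player

Call a doubling of $r_j$ *gradual* if $\bar a_j^x\ge r_j/2$ just before it, and *sudden* otherwise. Its *price* is $\hat c_jr_j$, also evaluated just before it. Let $\mathcal D$ be $\sigma/64$ times the total price of the gradual doublings.

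**Lemma 6.** *For every fixed $x^\circ\in\mathcal X$,*
$$\eta\,\mathbb E\,\mathrm{Reg}^x(x^\circ)\le2^{17}(\Lambda+2)^2\sigma\Theta(x^\circ)+\mathbb E\Big[2^{-13}\sigma\Theta(r_T)-\mathcal D+\frac{\mathcal P^y}{16}-\frac{\mathcal P^x}2\Big].$$

*Proof.* Take $\Psi(x)=\sum_jM_j(x_j^2/2-x_jx_j^\circ)$, which omits the large term $\frac12\|x^\circ\|^2$. We drop the superscript $x$. Initially $V=0$. Each doubling can be split into two operations.

First, $r_j$ doubles with $\hat c$ held fixed, which halves $M_j$. Since $a_j,w_j\le2r_j$, the linear part of $V$ increases by at most $\sigma\hat c_jx_j^\circ$. During Step 1 we have $\frac14\le\alpha\le1-q$. The quadratic part therefore decreases by
$$\frac{M_j}4\big(\alpha a_j^2+(1-\alpha)w_j^2\big)\ge\frac{M_j}{16}\big((1-q)a_j^2+qw_j^2\big)\ge\frac{M_j}{16}\bar a_j^2 .$$
For a gradual doubling this is at least $\sigma\hat c_jr_j/64$.

Second, some $M_{j'}$ are multiplied by factors $\lambda\ge1$, while $a_{j'}$ and $w_{j'}$ are divided by the same factors. The linear part is unchanged, and the quadratic part does not increase.

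Let $\hat c$ and $u$ now denote the final loads. By Lemma 3, the final value of $V$ is at least $-2\sigma\langle\hat c,x^\circ\rangle$. Each coordinate doubles at most $\Lambda$ times, so
$$\sum_t(V_t^--V_t^+)\le(\Lambda+2)\sigma\langle\hat c,x^\circ\rangle-\mathcal D\le4(\Lambda+2)\sigma\sum_ip_i\,\theta'(u_i)(Bx^\circ)_i-\mathcal D.$$

For $s\ge0$ we have $\theta(s)=\max_{0\le v\le U}(sv-v^2/2)$. Hence, for $L\ge1$,
$$Ls\,\theta'(u)\le\theta(Ls)+\tfrac12\theta'(u)^2\le L^2\theta(s)+\theta(u).$$
Taking $L=2^{15}(\Lambda+2)$ gives
$$\sum_t(V_t^--V_t^+)\le2^{17}(\Lambda+2)^2\sigma\Theta(x^\circ)+2^{-13}\sigma\Theta(r_T)-\mathcal D.$$
Sum Lemma 4 and use (4). The noise terms have mean zero because $x^\circ$ is fixed. ∎

Both regret bounds contain the size of the final envelope. The next lemma bounds it by the negative terms.

**Lemma 7.** *On every run, $\ \sigma\big(\Theta(r_T)-\Theta(x_0)\big)\le2^{10}(\mathcal D+\mathcal P^x)$.*

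*Proof.* Fix a round $t$. Let its Step 1 change the envelope from $r^-$ to $r^+$, and mark the loads in the same way. Put $\Gamma=\Theta(r^+)-\Theta(r^-)$. Let $S_{\rm g}$ and $S_{\rm s}$ be the total prices of its gradual and sudden doublings.

One doubling at most doubles each $u_i$. It therefore raises $\Theta$ by at most $\sum_ip_i\theta'(2u_i)B_{ij}r_j\le2\hat c_jr_j$. Thus
$$\Gamma\le2(S_{\rm g}+S_{\rm s}).\tag{5}$$
Since $\theta'$ is concave and nonnegative, $\theta(u^+)-\theta(u^-)\ge\frac12\theta'(u^+)(u^+-u^-)$. Thus
$$\langle\hat c^+,r^+-r^-\rangle\le4\sum_ip_i\,\theta'(u_i^+)(u_i^+-u_i^-)\le8\Gamma.\tag{6}$$

Suppose coordinate $j$ has a sudden doubling in this round. Let $\rho_j$ and $\gamma_j$ be the values of $r_j$ and $\hat c_j$ just before its last one. The sudden doublings of $j$ have total price at most $2\gamma_j\rho_j$. Also $r_j^+\ge2\rho_j$ and $r_j^+-r_j^-\ge\rho_j$.

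The number $\beta_j=-b_j-(B^\dagger w^y)_j$ does not change during Step 1. At the last sudden doubling, the proposed step exceeded $\rho_j/2$, which means $\eta\beta_j>\sigma\gamma_j/2$. We claim that at Step 2,
$$M_j(x_{t,j}-\bar a_j^x)^2\ge\frac{\sigma\gamma_j^2\rho_j}{2\hat c_j^+}.\tag{7}$$
If the step is not clipped, the left side equals $\eta^2\beta_j^2r_j^+/(\sigma\hat c_j^+)$, and (7) follows. If it is clipped, then $x_{t,j}=2^\Lambda x_{0,j}=r_j^+$, while $\bar a_j^x<\rho_j/2\le r_j^+/4$. The left side is then at least $\sigma\hat c_j^+\rho_j$, and (7) follows from $\hat c_j^+\ge\gamma_j$.

By convexity, $\|x_t-\bar a^x\|^2\le P_t^x$. The arithmetic–geometric mean inequality, (6) and (7) now give
$$S_{\rm s}\le\sum_j2\gamma_j\rho_j\le\sum_j\Big(\frac{32\gamma_j^2\rho_j}{\hat c_j^+}+\frac{\hat c_j^+\rho_j}{32}\Big)\le\frac{64P_t^x}\sigma+\frac\Gamma4 .$$
Substituting in (5) yields $\sigma\Gamma\le4\sigma S_{\rm g}+256P_t^x$. Sum over $t$ and use $\alpha_t\ge1/4$. ∎

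### 3.3 Convergence rate of the game

**Theorem 2.** *Let $x^\circ\in\mathcal X$, $\Delta>0$, $D\ge1$ and $\sigma=\sqrt\Delta$. Suppose that $F(x_0)$ and $F(x^\circ)$ are at most $F^*+\Delta$, and that $\Theta(x_0)$ and $\Theta(x^\circ)$ are at most $D$. If*
$$T\ge2^{29}(\Lambda+2)^2D\sqrt{m/\Delta},$$
*then $\mathbb EF(\hat x)\le F(x^\circ)+\Delta/100$.*

*Proof.* Add Lemmas 5 and 6. By Lemma 7,
$$2^{-12}\sigma\Theta(r_T)\le2^{-12}\sigma\Theta(x_0)+\tfrac14(\mathcal D+\mathcal P^x).$$
The coefficients of $\mathcal P^x$, $\mathcal P^y$ and $\mathcal D$ in the sum are then $\frac18+\frac14-\frac12$, $\frac1{16}-\frac12$ and $\frac14-1$. All three are negative, so we drop these terms.

Put $\mathcal E=\mathbb EF(\hat x)-F(x^\circ)$. By (2),
$$\mathbb E|y^\circ-y_0|_p^2\le4\big(F(x_0)-F^*\big)+4\big(\mathbb EF(\hat x)-F^*\big)\le8\Delta+4\mathcal E.$$
Lemma 1, multiplied by $\eta\sigma$, now gives
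$$(\eta\sigma\alpha_\Sigma-4)\,\mathcal E\le\big(8+2^{18}(\Lambda+2)^2D\big)\Delta .$$
Finally, $\alpha_\Sigma\ge T/4$ implies $\eta\sigma\alpha_\Sigma\ge2^{25}(\Lambda+2)^2D$. ∎

**Corollary 1.** *The guarantee of Theorem 2 can be attained in time*
$$O\Big(\big(N\Lambda+\Lambda^2D\sqrt{N(n+d)/\Delta}\big)\log N\Big).$$
*This time bound holds whether or not the hypotheses of Theorem 2 do.*

The proof takes $m\approx N/(n+d)$ and is in Appendix B.

**Remark:** The $x$-player's movement is used three times. It cancels the error of the other player's optimistic guess, as in [22]. It also covers the variance of the samples, and it pays for sudden growth of the envelope. The two operations in Step 1 treat the state differently for this purpose. When $r_j$ grows, we keep the primal point, which releases potential. When $\hat c_j$ grows, we keep the dual point $M_ja_j^x$, which costs no potential. As a result, the comparator enters only through its predictions $Bx^\circ$.

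## 4 The three problems are instances of our solution to the game

In each case we define a convex function $f$ on $\mathbb R_+^d$ with minimum $f^*$ and a minimizer $x^*\le2\cdot\mathbf 1$. We also compute a starting point with error at most 1 and coordinates at least $1/\operatorname{poly}(d)$.

We then run $O(\log(1/\epsilon))$ phases, with $\Delta=1,\frac34,(\frac34)^2,\dots$. A phase receives $\bar x>0$ with $f(\bar x)\le f^*+\Delta$. It applies Theorem 2 to
$$F(x)=f(\bar x/2+x),\qquad x_0=\bar x/2,\qquad x^\circ=x^*/2,\tag{8}$$
and proposes the point $\bar x/2+\hat x$.

A phase at most halves each coordinate. So a single $\Lambda=O(\log(d/\epsilon))$ ensures $x^\circ\in\mathcal X$ in all phases. We have $F^*\ge f^*$ and $F(x_0)=f(\bar x)$, and convexity gives $F(x^\circ)\le f^*+\Delta/2$.

The proposal therefore has expected error at most $0.51\Delta$. By Markov's inequality, its error is at most $3\Delta/4$ with probability at least $0.32$. We make $O(\log\frac1{\epsilon\delta})$ independent proposals and keep the one with the smallest $f$, at cost $O(N)$ per evaluation. All phases then succeed with probability at least $1-\delta$.

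To prove Theorem 1 from Corollary 1, it remains to check that (8) has the form (1), up to an additive constant, with $D=O(\Lambda)$. We will use
$$\theta(\rho)\le8+3U(\rho-1-\log\rho)\qquad(\rho>0).\tag{9}$$
For $\rho\le4$ this holds because $\theta(\rho)\le8$. For $\rho>4$ it holds because $\theta(\rho)\le U\rho$ and $\rho\le3(\rho-1-\log\rho)$.

### 4.1 Maximum-likelihood mixture weights

Let
$$f(x)=\langle\mathbf 1,x\rangle-\sum_i\pi_i\log(Ax)_i .$$
With $s=\langle\mathbf 1,x\rangle$,
$$f(x)-f(x/s)=s-1-\log s\ge0.\tag{10}$$
Hence $x^*\in\Delta_d$, and normalizing an $\epsilon$-minimizer of $f$ solves (M).

After $t$ steps from the uniform vector, EM has error at most $\log d/(t+1)$ [23]. We take $\lceil4\log d\rceil$ steps and average the result with the uniform vector. This starting point has error at most $\frac14+\log2<1$.

At the start of each phase we adjust $\bar x$ as follows. Write $\kappa_j(x)=\sum_i\pi_iA_{ij}/(Ax)_i$, so that $\partial_jf=1-\kappa_j$.

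**Lemma 8.** *In time $\tilde O(N)$ we can increase coordinates of $\bar x$, without increasing $f$, so that $\kappa_j(\bar x)\le1+\sqrt\Delta$ for every $j$.*

*Proof.* Visit each $j$ once. If $\kappa_j\ge1$, multiply $\bar x_j$ by the largest power of $1+\sqrt\Delta$ that keeps $\kappa_j\ge1$. Since $\kappa_j\le1/\bar x_j$, the exponent is $O(\Lambda/\sqrt\Delta)$. Maintaining $A\bar x$, we find it by binary search with logarithmically many scans of column $j$.

Along this move $\partial_jf\le0$. One more multiplication would divide $\kappa_j$ by at most $1+\sqrt\Delta$ and bring it below 1. So now $\kappa_j<1+\sqrt\Delta$. Later increases of other coordinates can only lower $\kappa_j$. ∎

Now (8) has the form (1) with
$$b=\mathbf 1,\qquad p=\pi,\qquad B_{ij}=\frac{A_{ij}}{(Ax_0)_i},\qquad G=1,$$
where $\varphi_i(s)=-\log(1+s)$ for $s\ge0$ and $\varphi_i(s)=-s$ for $s<0$. Since $Bx_0=\mathbf 1$, we have $\Theta(x_0)\le\frac12$.

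Put $\rho_i=(Bx^\circ)_i=(Ax^*)_i/(A\bar x)_i$ and $s=\langle\mathbf 1,\bar x\rangle$. By (10), $s-1-\log s\le\Delta\le1$, so $s<4$. For $s\ge1$ we have $s-1-\log s\ge(s-1)^2/(2s)$, and hence $s-1\le3\sqrt\Delta$. Moreover,
$$\sum_i\pi_i\rho_i=\langle\kappa(\bar x),x^*\rangle\le1+\sqrt\Delta,\qquad\sum_i\pi_i\log\rho_i=f(\bar x)-f^*-(s-1)\ge-3\sqrt\Delta .$$
By (9), $\Theta(x^\circ)\le8+12U\sqrt\Delta=1544$. This proves Theorem 1(a).

**Corollary 2.** *Let $d\ge\max(n,6)$. Given entrywise access to $A$, maximizing $\sum_i\log(Ax)_i$ over $\Delta_d$ to additive error 1, with probability $2/3$, has time complexity $\tilde\Theta(nd)$.*

*Proof.* The upper bound is Theorem 1(a) with uniform $\pi$ and $\epsilon=1/n$.

For the lower bound, take the all-ones matrix and set one uniformly random entry $(i,j)$ to 100. Success requires $1+99x_j\ge100/e$, so $x_j>1/3$. At most two coordinates can be that large. An algorithm that reads $t$ entries therefore succeeds with probability at most $t/(nd)+2/d$, which forces $t\ge nd/3$. ∎

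### 4.2 Channel capacity

Let $C\le\log d$ be the capacity. After $t$ steps from the uniform input, Blahut–Arimoto has error at most $\log d/t$ [4]. We take $\lceil4\log d\rceil$ steps and mix in the uniform input with weight $1/(4\log d)$. Since $I$ is concave and nonnegative, the result $\nu_0$ satisfies $C_0:=I(\nu_0)\ge C-\frac12$.

Let $H_j$ be the entropy of column $j$, and define
$$f(x)=\sum_j(H_j+C_0)x_j+\sum_i\big((Ax)_i\log(Ax)_i-(Ax)_i\big).$$
For $\nu\in\Delta_d$ and $s>0$,
$$f(s\nu)=s\big(\log s-1-I(\nu)+C_0\big)\ge-e^{I(\nu)-C_0},$$
with equality at $s=e^{I(\nu)-C_0}$. This has four consequences.

- We have $f^*=-e^{C-C_0}$ and $\langle\mathbf 1,x^*\rangle<2$.
- The starting point $\nu_0$ has error $e^{C-C_0}-1<1$.
- Every point with error at most 1 has $f\le0$, and so has mass less than 5.
- If $f(s\nu)\le f^*+\epsilon/2$ with $\epsilon\le1$, then $I(\nu)\ge C-\epsilon$.

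In a phase, take $p=Ax_0$ and $B_{ij}=A_{ij}/p_i$. Then $0\le Bx\le2^\Lambda\mathbf 1$ on the box. Let
$$\varphi_i(s)=(1+s)\log(1+s)-s\qquad\text{on }[0,2^\Lambda],$$
extended by its tangents. The remaining terms of (8) are affine in $x$. So (8) has the form (1) with $G=\Lambda+1$. Since $\sum_ip_i<5/2$, we have $\Theta(x_0)<2$.

Put $\rho_i=(Ax^*)_i/(A\bar x)_i$. We have $Ax^*>0$, because $s\log s$ has slope $-\infty$ at zero. First-order optimality of $x^*$ gives
$$\Delta\ge f(\bar x)-f^*-\langle\nabla f(x^*),\bar x-x^*\rangle=2\sum_ip_i(\rho_i-1-\log\rho_i).$$
By (9), $\Theta(x^\circ)\le20+\frac32U\Delta\le20+192G$. This proves Theorem 1(b).

### 4.3 Nonnegative least squares

Rescale the columns of $A$ to unit Euclidean norm. Delete those with $(A^\top\zeta)_j\le0$, since $f$ is nondecreasing in these coordinates, and delete any rows that become zero. If no column remains, then $x=0$ is optimal.

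Nonnegativity gives $\|x\|_2\le\|Ax\|_2$ for $x\ge0$. Optimality gives $\|Ax^*\|_2^2=\langle A^\top\zeta,x^*\rangle=2|f^*|$. Put $\mu=\max_j(A^\top\zeta)_j$. Using only the best column shows that $|f^*|\ge\mu^2/2$. Hence
$$\mu\le\|Ax^*\|_2\le\mu\sqrt d .$$
We try $O(\log d)$ rescalings of $\zeta$, undo the scaling of each result, and keep the best. It suffices to analyze a rescaling with $\frac12\le\|Ax^*\|_2\le1$. There $x^*\le\mathbf 1$, and additive error $\epsilon/8$ is enough.

The starting point $\mathbf 1/(4d)$ has error at most $\frac1{32}+\frac12$. In a phase, take
$$B=A,\qquad p=\mathbf 1,\qquad b=-A^\top\zeta,\qquad\varphi_i(s)=\tfrac12\big(s+(Ax_0)_i\big)^2,\qquad G=\infty.$$
Then $\Theta(x)=\frac12\|Ax\|_2^2$. Since $\frac12\|A\bar x-Ax^*\|_2^2\le f(\bar x)-f^*\le1$, both $\Theta(x_0)$ and $\Theta(x^\circ)$ are at most 1. This proves Theorem 1(c).

## A Proofs of Lemmas 3 and 4

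*Proof of Lemma 3.* We maintain three invariants, where $k$ rounds of the current epoch have been completed.

(i) $0\le a^x,w^x\le2r$.

(ii) $a_i^y$ and $w_i^y$ lie in the interval $\varphi_i'([-3\hat u_i,3\hat u_i])$.

(iii) $|a_i^y-w_i^y|\le6\eta\sigma\ell_ik$.

They hold initially, since $a^x=0$ and $y_0=\varphi'(u)$. Setting $w\leftarrow a$ preserves them. So does Step 1, which only increases $r$, $\hat u$ and $\ell$ and decreases $a^x$ and $w^x$. After Step 1 we have $x_t\le r$.

Consider equation (3) in Step 2 or Step 3. The input $v_i$ is either $(Bw^x)_i$, or $(Bw^x)_i+u_i(x_{t,j}-w_j^x)/r_j$ for the sampled $j$. In both cases $|v_i|\le3\hat u_i$. By (ii), $\bar a_i^y=\varphi_i'(\bar s)$ for some $|\bar s|\le3\hat u_i$.

Since $\varphi_i'$ is monotone, the solution $s$ of (3) lies between $\bar s$ and $v_i$. The new coordinate therefore satisfies (ii). It differs from $\bar a_i^y$ by
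$$\tau_i|v_i-s|\le6\eta\sigma\hat u_i/\omega_i=6\eta\sigma\ell_i.$$
This proves (iii). It also shows that $|y_{t,i}-w_i^y|\le6\eta\sigma\ell_im\le\sigma\ell_i/\eta$.

Consequently $|e_{t,j}^x|\le\sigma c_j/\eta$. Clipping is nonexpansive, so the new $a_j^x$ is at most
$$x_{t,j}+\eta|e^x_{t,j}|/M_j\le2r_j.$$
This proves (i). ∎

*Proof of Lemma 4.* At the end of an epoch $\alpha=1$, and at the start of the next one $w=a$. In both cases $V=\Psi(a)$.

The norm is fixed during Steps 2 and 3. Write $z=z_t$ and $e=e_t$, and let $a^+$ be the new state. The optimality conditions of the two steps give
$$\eta\big(\langle Kw+e,a^+-z^\circ\rangle+h(a^+)-h(z^\circ)\big)\le\Psi(\bar a)-\Psi(a^+)-\tfrac12\|a^+-\bar a\|^2,$$
$$\eta\big(\langle Kw,z-a^+\rangle+h(z)-h(a^+)\big)\le\tfrac12\|a^+-\bar a\|^2-\tfrac12\|z-a^+\|^2-\tfrac12\|z-\bar a\|^2 .$$
Add them and use $\eta\langle e,z-a^+\rangle\le\frac12\|z-a^+\|^2+\frac{\eta^2}2\|e\|_*^2$. We obtain
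$$\eta\big(\langle Kw+e,z-z^\circ\rangle+h(z)-h(z^\circ)\big)\le\Psi(\bar a)-\tfrac12\|z-\bar a\|^2-\Psi(a^+)+\tfrac{\eta^2}2\|e\|_*^2 .$$

The first two terms on the right form an affine function of $\bar a$. They therefore equal $(1-q)\Psi(a)+q\Psi(w)-P_t/2$. Finally, $Kw+e=Kz+\xi_t$, and the definition of $V$ gives
$$\alpha_t\big((1-q)\Psi(a)+q\Psi(w)-\Psi(a^+)\big)=V_t^--V_t^+ .\qquad∎$$

## B Proof of Corollary 1

We store the loads, the vector $Kw$, and a tree of partial sums for each row's and each column's sampling distribution. A draw or a single-entry update costs $O(\log N)$.

*Growth.* Each $r_j$ doubles at most $\Lambda$ times. Hence every $u_i$, $\hat u_i$, $\ell_i$, $c_j$ and $\hat c_j$ grows by a factor of at most $2^\Lambda$. In particular, each $\hat u_i$ and each $\hat c_j$ changes at most $\Lambda$ times. There are three kinds of update.

- When $r_j$ changes, we scan column $j$ to update $u$ and the row trees.
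- When $\hat u_i$ changes, we scan row $i$ to update $c$ and the column trees.
- When $\hat c_j$ changes, we rescale $a_j^x$ and $w_j^x$, and scan column $j$ to update $Bw^x$.

Over the whole run these updates cost $O(N\Lambda\log N)$.

*Rounds.* A doubling of $r_j$ affects another coordinate $j'$ only by dividing its unclipped proposal by some $\lambda\ge1$. It cannot create a new violation of $x_{j'}\le r_{j'}$. One sweep over the coordinates therefore completes Step 1. Apart from the growth updates, a round costs $O((n+d)\log N)$.

*Epochs.* Computing $Kw$ at the start of an epoch costs $O(N)$.

The total is $O\big((N\Lambda+T(n+d)+TN/m)\log N\big)$. Take $m=\max\{2,\lceil N/(n+d)\rceil\}$, which is of order $N/(n+d)$ because $N\ge\max(n,d)$. Let $T$ be the least multiple of $m$ allowed by Theorem 2. Then $T=O(m+\Lambda^2D\sqrt{m/\Delta})$, and the stated bound follows. ∎
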